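# BOUNDARY-CONTROL PROBLEMS WITH AUTONOMOUS CONVEX COST BEYOND THE EXPONENT 1/2: MAXIMUM PRINCIPLE, REGULARITY AND FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear parabolic systems in a Hilbert space with $L^2$ controls and a control operator of any order of unboundedness $\gamma<1$, so that Dirichlet boundary control is included. The costs are convex, nonnegative and independent of time. The control cost is quadratically coercive; the state and final costs need only be bounded on bounded sets. Although trajectories may leave the state space when $\gamma\ge 1/2$, we prove that there is no Lavrentiev gap, that optimal controls satisfy the maximum principle, and that the value function solves the Hamilton–Jacobi–Bellman equation. If the control cost is uniformly convex at infinity, optimal trajectories are continuous before the final time, and the solutions of the closed-loop inclusion are exactly the weak limits of minimizing sequences. If in addition the conjugate of the control cost is $C^1$ and the final cost is smoothing of order greater than $2\gamma-1$, the value function is the unique Dini solution in a natural class of convex functions. For time-dependent costs, a gap and loss of regularity can occur for every $\gamma>1/2$.

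AMS Subject Classifications: 49K27, 49L20, 49N35, 49N60.

## 1. Introduction

This paper concerns the maximum principle and dynamic programming for linear convex boundary-control problems of parabolic type. The state equation is

$$y'(s)=Ay(s)+Bu(s),\quad s\in[t,T],\qquad y(t)=x. \tag{1}$$

The states and controls take values in separable real Hilbert spaces $H$ and $U$. The operator $A$ generates an analytic semigroup, and $(\omega-A)^{-\gamma}B$ is bounded for some $\gamma<1$ and large $\omega$. The cost and the value function are

$$J(t,x,u)=\int_t^T[g(y(s))+h(u(s))]\,ds+\phi_0(y(T)),\qquad W(t,x)=\inf_{u\in L^2(t,T;U)}J(t,x,u). \tag{2}$$

Here $g$, $h$ and $\phi_0$ are convex and nonnegative, $h$ is lower semicontinuous and quadratically coercive, and $g,\phi_0$ are bounded on bounded sets. With $\mathcal H=h^*$, the Hamilton–Jacobi–Bellman (HJB) equation and the closed-loop inclusion read

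$$W_t+G(x,W_x)=0,\qquad G(x,\xi):=\langle Ax,\xi\rangle+g(x)-\mathcal H(-B^*\xi), \tag{3}$$

$$u(s)\in\partial\mathcal H\big(-B^*\partial_xW(s,y(s))\big). \tag{4}$$

For $\gamma<1/2$, Faggian proved the maximum principle in [11], and obtained an integral form of (3) and a feedback formula in [12]. That restriction excludes Dirichlet control in $L^2$, where $\gamma>3/4$. For $\gamma\ge1/2$, the remarks in [11] reach as far as the existence of minimizers, for a smoothing final cost.

The difficulty is that for $\gamma\ge1/2$ an $L^2$ control can drive the state out of $H$, and nothing is assumed about the growth of $g$. For quadratic costs one recovers regularity by iterating the optimality system. If $\gamma>1/2$ and $g$ grows like $|x|^m$, that iteration gains integrability only when $m<2/(2\gamma-1)$.

We show that the theory extends to all $\gamma<1$, with no growth or smoothness condition on $g$.

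- With no further assumption, bounded controls give the same infimum and every optimal control satisfies the maximum principle. For $t<T$ all subgradients of $W(t,\cdot)$ lie in the domain of $B^*$, and for $x\in D(A)$ they all satisfy (3) at almost every time (Theorems 5.4 and 7.1).
- If $h$ is uniformly convex at infinity, in the sense of (H4) below, optimal controls are locally bounded and optimal trajectories are continuous on $[t,T)$. The solutions of (4) are exactly the weak limits of minimizing sequences. They are exactly the optimal controls if $\phi_0$ is coercive or is smoothing in the sense of (H5) (Theorem 6.2).
- If (H4) and (H5) hold and $\mathcal H\in C^1$, then $W$ is the only Dini solution of the HJB equation with final value $\phi_0$ in a natural class of convex functions (Theorem 7.3).

Conditions (H4) and (H5) are automatic for $\gamma<1/2$, so the last two results also apply in the setting of [11, 12]. For $\gamma>1/2$ it is essential that the cost does not depend on time. We construct a continuous time-dependent $g$ for which there is a Lavrentiev gap and every nearly optimal trajectory leaves $H$ (Proposition 8.1).

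For quadratic costs the range $\gamma<1$ is treated by Lasiecka and Triggiani [16] and, with time-dependent data, by Acquistapace and Terreni [2]. Even there an optimal control need not exist, as Flandoli showed [14]. Acquistapace and Bartaloni [1] prove uniqueness for the Riccati equation under a closedness condition in place of smoothing; our uniqueness theorem does not contain theirs.

For convex costs, the maximum principles of Barbu [3] and Barbu and Precupanu [4] use classes of controls whose trajectories are continuous. The regular solutions of Faggian and Gozzi [13] require costs with Lipschitz gradient on a space in which $B$ is bounded. Viscosity solutions for parabolic boundary control with bounded control sets are studied in [5, 6, 15]. As far as we know, the problem with $L^2$ controls, $\gamma\ge1/2$ and arbitrary growth has not been treated.

Our main tool is an estimate obtained by comparing an optimal control with a delayed copy of itself (Lemma 4.2). Several ideas behind the proofs come from elsewhere. That autonomy yields regularity is familiar from the calculus of variations; see Clarke and Vinter [9]. Translations and convex duality are used for variational integrals in [7, 17]. Approximation by truncating the controls is used by Casas and Wachsmuth [8] for semilinear tracking problems. The formulation of HJB equations by directional derivatives is due to Subbotin [18].

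Sections 2 and 3 contain the notation, the assumptions and two examples. Section 4 proves uniform estimates for the approximating problems, and Section 5 derives the maximum principle. Section 6 treats regularity and feedback, Section 7 the HJB equation, and Section 8 the counterexample.

## 2. Notation and preliminary results

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the scalar products and norms of $H$ and $U$, and $\Sigma_R=\{x\in H:|x|\le R\}$. For a proper, lower semicontinuous (l.s.c.), convex function $f$, we denote by $D(f)$, $\partial f$ and $f^*$ its domain, subdifferential and conjugate. We set

$$F_f(z,\zeta):=f(z)+f^*(\zeta)-\langle\zeta,z\rangle\ge0.$$

This quantity vanishes if and only if $\zeta\in\partial f(z)$, or equivalently $z\in\partial f^*(\zeta)$.

If $\zeta\in\partial f(z')$, $z\in D(f)$ and $0<\alpha<1$, the subgradient inequality at $\alpha z+(1-\alpha)z'$ gives

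$$F_f(z,\zeta)=f(z)-f(z')-\langle\zeta,z-z'\rangle\ge\alpha f(z)+(1-\alpha)f(z')-f(\alpha z+(1-\alpha)z'). \tag{5}$$

If $f$ is bounded on bounded sets, it is Lipschitz on them, and $\partial f$ is nonempty and bounded on them. For $\zeta\in\partial f(y)$ and $R\ge0$, the subgradient inequality at $z+R\zeta/|\zeta|$ gives

$$\langle\zeta,y-z\rangle\ge f(y)+R|\zeta|-\sup_{|z'-z|\le R}f(z'). \tag{6}$$

We also use the following standard facts. The sum rule for subdifferentials holds when one summand is finite and continuous, and the chain rule holds for a continuous convex function of a bounded affine map. The subdifferential of a proper convex functional $z\mapsto\int f(z(s))\,ds$ on $L^r$, $1<r<\infty$, is computed pointwise [4, Chapter 2]. A bounded, uniformly integrable sequence in $L^1(t,T;H)$ has a weakly convergent subsequence [10, Chapter IV].

## 3. Setting of the problem and examples

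We assume:

**(H0)** $A$ generates a strongly continuous analytic semigroup on $H$.

Fix $\omega$ greater than its growth bound and put $\Lambda=\omega-A$. For $0\le\theta<1$, let $H_{-\theta}$ be the completion of $H$ for the norm $|x|_{-\theta}=|\Lambda^{-\theta}x|$. Its dual is $D_\theta:=D((\Lambda^*)^\theta)$, with norm $|\xi|_\theta=|(\Lambda^*)^\theta\xi|$.

**(H1)** $B\in L(U,H_{-\gamma})$ for some $\gamma\in[0,1)$; hence $B^*\in L(D_\gamma,U)$.

**(H2)** $g,\phi_0:H\to[0,\infty)$ are convex and bounded on bounded sets.

**(H3)** $h:U\to[0,\infty]$ is proper, l.s.c. and convex, and $h(u)\ge a|u|^2+b$ with $a>0$, $b\in\mathbb R$.

These are the hypotheses of [11], apart from the range of $\gamma$. They are in force in Sections 3–7. The next two are used only where indicated.

**(H4)** Either $\gamma<1/2$, or there are $\alpha\in(0,1)$, $c>0$ and $K\ge1$ such that
$$\alpha h(u)+(1-\alpha)h(u')-h(\alpha u+(1-\alpha)u')\ge c|u|^2$$
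whenever $u,u'\in D(h)$ and $|u|\ge K(1+|u'|)$.

**(H5)** $\phi_0=\psi\circ\Lambda^{-\beta}$, where $\psi:H\to[0,\infty)$ is convex and bounded on bounded sets, $0\le\beta\le\gamma$ and $\beta>2\gamma-1$.

**Remark 3.1.** The inequality in (H4) holds if $h$ is strongly convex, and it holds vacuously if $D(h)$ is bounded. Taking $\alpha$ small and then $K$ large, one sees that it also holds if $h$ has two-sided growth of order $|u|^m$, $m\ge2$. It is preserved when a convex function is added to $h$, so convex control constraints are allowed. Condition (H5) implies $\gamma-\beta<\min\{1-\gamma,1/2\}$. For $\gamma<1/2$ it holds with $\beta=0$.

By analyticity, for $0\le\beta\le\theta<1$ and $0<s\le T$,

$$|e^{sA^*}\xi|_\theta+s|A^*e^{sA^*}\xi|_\theta\le Cs^{\beta-\theta}|\xi|_\beta. \tag{7}$$

By duality, $|e^{sA}Bu|_{-\beta}\le Cs^{\beta-\gamma}|u|$ for $0\le\beta\le\gamma$.

We fix $u_0\in D(h)$ and write $L(x,u)=g(x)+h(u)$. By (H3), $\mathcal H$ is continuous and bounded on bounded sets. If $v\in\partial h(u)$, then $h(u)\le h(u_0)+|v||u-u_0|$, and therefore

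$$|u|\le C(1+|v|),\qquad h(u)\le C(1+|v|^2). \tag{8}$$

A *control* is an element of $L^2(t,T;U)$. Its trajectory

$$y_{t,x}(s;u)=e^{(s-t)A}x+\int_t^se^{(s-\sigma)A}Bu(\sigma)\,d\sigma$$

belongs to $C([t,T];H_{-\gamma})\cap L^2(t,T;H)$ and depends continuously on $u$ in this space. We set $J(t,x,u)=+\infty$ if $y(T)\notin H$.

We call a control *regular* if it belongs to $L^r(t,T;U)$ for some $r>1/(1-\gamma)$. In that case $y\in C([t,T];H)$, and Hölder's inequality gives

$$\sup_s|y(s)|\le C_r(|x|+\|u\|_{L^r}). \tag{9}$$

A *dual arc* on $[t,T]$, with data $\eta\in H$ and $q\in L^1(t,T;H)$, is the function

$$p(s)=e^{(T-s)A^*}\eta+\int_s^Te^{(\sigma-s)A^*}q(\sigma)\,d\sigma. \tag{10}$$

By (7), the map $(\eta,q)\mapsto p$ is bounded into $C([t,T];H)\cap L^1(t,T;D_\gamma)$. We always write $v:=-B^*p\in L^1(t,T;U)$.

**Lemma 3.2 (Green's identity).** *Let $p$ be a dual arc, and let $y$ be a trajectory on $[s_0,s_1]\subset[t,T]$ with control $u$ and $y(s_0)\in H$. Put $I(s)=\int_{s_0}^s(s-\sigma)^{-\gamma}|u(\sigma)|\,d\sigma$. Suppose that $|q|I$ is integrable, and that $I(s_1)<\infty$ or $p(s_1)\in D_\gamma$. Then*

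$$\langle p(s_0),y(s_0)\rangle=\langle p(s_1),y(s_1)\rangle+\int_{s_0}^{s_1}\big(\langle q,y\rangle+\langle v,u\rangle\big)\,ds. \tag{11}$$

*In particular, (11) holds for regular controls.*

**Proof.** Insert the formula for $y$ in the right-hand side and exchange the integrals. The assumptions give absolute convergence. For a regular control, $I$ is bounded. □

With a dual arc we associate the affine functions

$$\ell(s,z):=\langle p(s),z\rangle-\phi_0^*(\eta)-\int_s^T[g^*(q)+\mathcal H(v)]\,d\sigma.$$

The two integrands have the integrable minorants $-g(0)$ and $\langle v,u_0\rangle-h(u_0)$. We call the arc *admissible* if $\ell(t,\cdot)$ is finite. Then $\ell(T,\cdot)\le\phi_0$, and for regular controls (11) becomes

$$\int_{s_0}^{s_1}L(y,u)\,ds+\ell(s_1,y(s_1))-\ell(s_0,y(s_0))=\int_{s_0}^{s_1}[F_g(y,q)+F_h(u,v)]\,ds\ge0. \tag{12}$$

**The controlled heat equation.** Let $\Omega\subset\mathbb R^d$ be smooth and bounded, and let $U=L^2(\partial\Omega)$. Take $h(u)=\int_{\partial\Omega}(u^2+h_0(u))$ with $h_0\ge0$ proper, l.s.c. and convex. Then (H3) and (H4) hold. The values of $\gamma$ below follow from the regularity of the Dirichlet and Neumann maps; see [16].

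- For Dirichlet control take $H=H^\sigma(\Omega)$, $0\le\sigma<1/2$. Then (H1) holds for $\gamma>3/4+\sigma/2$. All costs satisfying (H2) are covered, for instance $g(y)=\exp\|y-\bar y\|_{L^2}^2$ and $\phi_0(y)=\|y-\bar y\|_{L^2}$.
- For Neumann control take $H=H^\sigma(\Omega)$, $0\le\sigma<3/2$. Then (H1) holds for $\gamma>1/4+\sigma/2$. For $\sigma$ close to $3/2$, the cost $g(y)=\int_\Omega g_0(y)$ satisfies (H2) for *every* convex $g_0:\mathbb R\to[0,\infty)$ if $d=2$, and for any given polynomial growth if $d=3$. The restriction $\gamma<1/2$ would allow only growth exponents below $4$ and $3$, respectively.

## 4. The approximating problems

In this section we translate time so that the interval is $[0,T_0]$, with $T_0=T-t\in(0,T]$. Constants may depend on the data, on a bound for $|x|$ and on the exponents chosen. They never depend on $n$, and they depend on $T_0$ only where stated. Let $w$ be the trajectory from $x$ with the constant control $u_0$. Then

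$$|w(s)|+s|w'(s)|\le C.$$

For $n\ge|u_0|$, let $h_n(u)=h(u)$ if $|u|\le n$, and $h_n(u)=+\infty$ otherwise.

**Lemma 4.1.** *The functional $J$ has a minimizer $u_n$ among the controls with $\|u\|_{L^\infty}\le n$. If $y_n$ is its trajectory, there is a dual arc $p_n$ with $q_n\in L^\infty$ and*

$$\eta_n\in\partial\phi_0(y_n(T_0)),\qquad q_n\in\partial g(y_n),\quad v_n\in\partial h_n(u_n)\quad\text{a.e.} \tag{13}$$

*For every $R\ge0$ and every measurable $\mathcal O\subset[0,T_0]$,*

$$|\eta_n|+\|q_n\|_{L^1}+\|u_n\|_{L^2}^2+R\int_{\mathcal O}|q_n|\,ds\le C+C_R|\mathcal O|. \tag{14}$$

**Proof.** For fixed $n$, all the trajectories in question lie in a ball, by (9). Replace $g$ by a convex Lipschitz function that agrees with it on a larger ball, such as its inf-convolution with a large multiple of the norm. Fix a finite $r\ge2$ with $r>1/(1-\gamma)$. On $L^r$ we then minimize the sum of $\int h_n(u)$ and a continuous convex function of $(y,y(T_0))\in L^2(0,T_0;H)\times H$. The direct method gives $u_n$, and the rules recalled in Section 2 give (13). Since $y_n$ is bounded, so is $q_n$.

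Subtracting the identities (11) for $u_n$ and $u_0$, we obtain

$$0=\langle\eta_n,y_n(T_0)-w(T_0)\rangle+\int_0^{T_0}\big(\langle q_n,y_n-w\rangle+\langle v_n,u_n-u_0\rangle\big)\,ds.$$

Apply (6) to $\phi_0$ with radius $1$, and to $g$ with radius $1+R\chi_{\mathcal O}(s)$. Since $\langle v_n,u_n-u_0\rangle\ge h(u_n)-h(u_0)$, estimate (14) follows from (H3). □

We now fix $n$ and omit it from $u,y,p,q,v$. Let $S\in(0,T_0]$, and put $k(s)=B^*e^{sA^*}p(S)$ for $s>0$ and $k(s)=0$ for $s\le0$. For $0<\tau\le S$, the *delayed control* is

$$u^\tau(s)=u_0\ \text{ on }[0,\tau),\qquad u^\tau(s)=u(s-\tau)\ \text{ on }[\tau,S].$$

We define

$$Q(\tau)=\int_0^\tau|q|\,ds,\qquad \Gamma(\tau)=\int_0^SF_{h_n}(u^\tau,v)\,ds+\int_{S-\tau}^Sh(u)\,ds,$$

$$E(\tau)=\int_0^S\langle k(S-s-\tau)-k(S-s),\,u(s)-u_0\rangle\,ds.$$

**Lemma 4.2 (Delay estimate).** *Let $0<\kappa<1$ and $N\ge1$, and suppose that $E(\tau)\le N\tau^\kappa$ for all $\tau\in(0,S]$. Then, with $C$ independent of $S$ and $N$,*

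$$Q(\tau)+\Gamma(\tau)\le CN\tau^\kappa,\qquad 0<\tau\le S.$$

**Proof.** Let $y^\tau$ be the trajectory of $u^\tau$ from $x$. It equals $w$ on $[0,\tau]$. For $s\ge\tau$,

$$y^\tau(s)=y(s-\tau)+e(s),\qquad e(s):=w(s)-w(s-\tau).$$

Using the bound on $w$ for $s\le2\tau$ and the bound on $w'$ for $s\ge2\tau$, we find $|e(s)|\le M\tau/s$, where $M$ depends only on the data and the bound for $|x|$.

A change of variable shows that $E(\tau)=\langle p(S),y^\tau(S)-y(S)\rangle$. Hence (11) on $[0,S]$ gives

$$0=E(\tau)+\int_0^S\big(\langle q,y^\tau-y\rangle+\langle v,u^\tau-u\rangle\big)\,ds.$$

By (5) and (13),

$$\int_0^S\langle v,u^\tau-u\rangle\,ds=\int_0^S[h(u^\tau)-h(u)-F_{h_n}(u^\tau,v)]\,ds=\tau h(u_0)-\Gamma(\tau).$$

For any $R>0$, inequality (6) and the subgradient inequality give

$$\langle q(s),y^\tau(s)-y(s)\rangle\le\begin{cases}C_R-R|q(s)|-g(y(s)),&s<\tau,\\ g(y(s-\tau))-g(y(s))+|q(s)||e(s)|,&s>\tau.\end{cases}$$

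After integration, the terms containing $g$ add up to $-\int_{S-\tau}^Sg(y)\,ds\le0$. This is why the growth of $g$ plays no role. We conclude that

$$\Gamma(\tau)+RQ(\tau)\le C_R\tau+N\tau^\kappa+M\tau\int_\tau^S\frac{|q(s)|}{s}\,ds. \tag{15}$$

Let $P=\sup_{0<\tau\le S}\tau^{-\kappa}Q(\tau)$, which is finite because $q$ is bounded. Integrating by parts,

$$\tau\int_\tau^S\frac{|q(s)|}{s}\,ds\le\tau\frac{Q(S)}{S}+\tau\int_\tau^S\frac{Q(s)}{s^2}\,ds\le\frac{2P}{1-\kappa}\tau^\kappa.$$

Choose $R=1+2M/(1-\kappa)$. Then (15) yields $RP\le CN+(R-1)P$, so $P\le CN$. Inserting this bound in (15) estimates $\Gamma$. □

**Lemma 4.3.** *In the situation of Lemma 4.2, suppose that the inequality in (H4) holds. Then $\|u\|_{L^r(0,S;U)}\le CN^{1/2}$ for $1\le r<2/(1-\kappa)$.*

**Proof.** Let $\mu(\lambda)$ be the measure of $\{s\in(0,S):|u(s)|>\lambda\}$. Choose $\lambda_0\ge1$ and $c_1\in(0,c]$ such that $h(z)\ge c_1|z|^2$ for $|z|\ge\lambda_0$. Let $\lambda\ge\lambda_0$, and consider $s$ with $|u(s)|>2K\lambda$.

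Call $\tau>0$ *good for $s$* if $s+\tau\ge S$, or if $s+\tau<S$ and $|u(s+\tau)|\le\lambda$. In the first case we use $h(u(s))\ge c_1\lambda^2$. In the second, (5) and (H4) give

$$F_{h_n}\big(u^\tau(s+\tau),v(s+\tau)\big)=F_{h_n}\big(u(s),v(s+\tau)\big)\ge c_1\lambda^2.$$

Hence, for every $\tau>0$,

$$c_1\lambda^2\,\big|\{s:|u(s)|>2K\lambda,\ \tau\text{ is good for }s\}\big|\le\Gamma(\min\{\tau,S\})\le CN\tau^\kappa.$$

For each $s$, the values of $\tau$ that are not good have measure at most $\mu(\lambda)$. Averaging over $\tau\in(0,2\mu(\lambda))$, we obtain

$$\lambda^2\mu(2K\lambda)\le CN\mu(\lambda)^\kappa, \tag{16}$$

which is trivially true if $\mu(\lambda)=0$.

Put $m=2/(1-\kappa)$ and $Z=\sup_{\lambda>0}\lambda^m\mu(\lambda)$. This is finite because $|u|\le n$. Since $m-2=m\kappa$, inequality (16) gives $Z\le C+CNZ^\kappa$, whence $Z^{1/m}\le CN^{1/2}$. This weak $L^m$ bound implies the assertion. □

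**Proposition 4.4.** *The arcs $p_n$ satisfy the following estimates.*

*(i) For $\theta<1$ and $T_0\ge\delta>0$, one has $|p_n(0)|_\theta\le C_{\theta,\delta}$.*

*(ii) Under (H4), $\|q_n\|_{L^\infty(0,T_0-\delta)}\le C_\delta$ for $0<\delta<T_0$.*

*(iii) Under (H4) and (H5), $|\eta_n|_\beta+\|q_n\|_{L^\infty(0,T_0)}\le C$.*

**Proof.** Fix $\kappa\in(0,1)$. By (14), the function

$$\Theta(S)=|p(S)|_\gamma+\int_0^S(S-s)^{-\kappa}|u(s)-u_0|\,ds$$

has integral at most $C$ over $(0,T_0)$. We can therefore choose $S\in(T_0-\delta/2,T_0)$, depending on $n$, with $\Theta(S)\le C/\delta$. By (7),

$$|k(s-\tau)-k(s)|\le C|p(S)|_\gamma\min\{1,\tau/s\}\le C\Theta(S)(\tau/s)^\kappa.$$

Thus $E(\tau)\le C\Theta(S)^2\tau^\kappa$, and Lemma 4.2 applies with $N=C_\delta$.

(i) Take $\kappa>\theta$. We have $S\ge\delta/2$, $|p(S)|\le C$ and

$$|p(0)|_\theta\le CS^{-\theta}|p(S)|+C\int_0^Ss^{-\theta}|q(s)|\,ds.$$

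Since $Q(s)\le C_\delta s^\kappa$, an integration by parts bounds the last integral.

(ii) If $\gamma<1/2$, then (9) and (14) bound $y$ on $[0,T_0]$. Otherwise take $\kappa$ with $2/(1-\kappa)>1/(1-\gamma)$; then Lemma 4.3 and (9) bound $y$ on $[0,S]$. In both cases (13) bounds $q$.

(iii) Since $\gamma-\beta<1/2$, the $L^2$ bound on $u$ gives $|y(T_0)|_{-\beta}\le C$. By the chain rule, $(\Lambda^*)^\beta\eta\in\partial\psi(\Lambda^{-\beta}y(T_0))$, so $|\eta|_\beta\le C$. If $\gamma<1/2$, the bound on $q$ was obtained in (ii).

Otherwise take $S=T_0$ and fix $r$ with

$$\gamma-\beta<1/r<\min\{1-\gamma,1/2\}.$$

Let $r'$ be the conjugate exponent and put $\kappa=1/r'+\beta-\gamma$. Then $0<\kappa<1$ and $r<2/(1-\kappa)$. By (7), $|k(s)|+s|k'(s)|\le Cs^{\beta-\gamma}$. Splitting the integral at $s=2\tau$, we get

$$\|k(\cdot-\tau)-k\|_{L^{r'}(0,S)}^{r'}\le C\int_0^{2\tau}s^{(\beta-\gamma)r'}ds+C\tau^{r'}\int_{2\tau}^\infty s^{(\beta-\gamma-1)r'}ds\le C\tau^{\kappa r'}.$$

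So Lemma 4.3 applies with $N=C(1+\|u\|_{L^r})$ and gives

$$\|u\|_{L^r}\le C(1+\|u\|_{L^r})^{1/2}.$$

The norm is finite, hence at most $C$. Now (9) and (13) bound $q$. □

## 5. The maximum principle

We return to the interval $[t,T]$, with $t<T$. Green's identity is not available for a general control, because $q$ is only integrable and $y$ may be unbounded. A shift in time provides the inequality that we need.

**Lemma 5.1.** *Let $p$ be an admissible dual arc with $p(t)\in D_\gamma$. If $J(t,x,u)<\infty$, then*

$$\int_t^T[F_g(y,q)+F_h(u,v)]\,ds+F_{\phi_0}(y(T),\eta)\le J(t,x,u)-\ell(t,x). \tag{17}$$

**Proof.** The function $I(s)=\int_t^s(s-\sigma)^{-\gamma}|u(\sigma)|\,d\sigma$ is integrable. By Tonelli's theorem, for almost every $\varepsilon\in(0,T-t)$,

$$\int_t^{T-\varepsilon}|q(s)|I(s+\varepsilon)\,ds<\infty.$$

Also $y(t+\varepsilon)\in H$ and $p(T-\varepsilon)\in D_\gamma$ for almost every $\varepsilon$. For such $\varepsilon$, Lemma 3.2 applies to $p$ and $y(\cdot+\varepsilon)$ on $[t,T-\varepsilon]$. It gives

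$$\begin{aligned}\int_t^{T-\varepsilon}&\big[F_g(y(s+\varepsilon),q(s))+F_h(u(s+\varepsilon),v(s))\big]\,ds\\&=\int_{t+\varepsilon}^TL(y,u)\,ds+\int_t^{T-\varepsilon}[g^*(q)+\mathcal H(v)]\,ds-\langle p(t),y(t+\varepsilon)\rangle+\langle p(T-\varepsilon),y(T)\rangle.\end{aligned}$$

Let $\varepsilon\to0$ along a sequence of such values for which the translates of $y$ and $u$ converge almost everywhere. Since $y$ is continuous in $H_{-\gamma}$ and $p$ is continuous in $H$, the last two terms tend to $-\langle p(t),x\rangle+\langle\eta,y(T)\rangle$. Fatou's lemma and lower semicontinuity yield (17). □

**Proposition 5.2.** *One has $J(t,x,u_n)\to W(t,x)$. There is an admissible dual arc $p$, satisfying the estimates of Proposition 4.4 on $[t,T]$, such that $\ell(t,x)=W(t,x)$ and $p(t)\in\partial_xW(t,x)$.*

**Proof.** Dividing (14) by $R$ shows that $(q_n)$ is uniformly integrable. Along a subsequence, $\eta_n\rightharpoonup\eta$ in $H$ and $q_n\rightharpoonup q$ in $L^1$. For the corresponding arc $p$, we have $p_n(t)\rightharpoonup p(t)$ in $H$ and $v_n\rightharpoonup v$ in $L^1$. The estimates of Proposition 4.4 define closed convex sets, so they pass to the limit.

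By (11) and (13),

$$J(t,x,u_n)=\langle p_n(t),x\rangle-\phi_0^*(\eta_n)-\int_t^T[g^*(q_n)+h_n^*(v_n)]\,ds.$$

The left-hand side is nonincreasing in $n$. We have $h_n^*\ge h_m^*$ for $n\ge m$, and $h_m^*\uparrow\mathcal H$. The convex functionals $\int g^*(q)$ and $\int h_m^*(v)$ are l.s.c., hence weakly l.s.c., on $L^1$. Letting first $n\to\infty$ and then $m\to\infty$, we obtain

$$0\le W(t,x)\le\lim_nJ(t,x,u_n)\le\ell(t,x).$$

In particular, $p$ is admissible. Since $p(t)\in D_\gamma$, Lemma 5.1 gives $W(t,z)\ge\ell(t,z)$ for all $z\in H$. The assertions follow. □

**Definition 5.3.** A control $u$ with $y(T)\in H$ is *extremal* with respect to a dual arc $p$ if

$$p(T)\in\partial\phi_0(y(T)),\qquad q(s)\in\partial g(y(s)),\quad -B^*p(s)\in\partial h(u(s))\quad\text{a.e.}$$

**Theorem 5.4.** *Assume (H0)–(H3), and let $t<T$ and $x\in H$.*

*(i) $W(t,x)$ is the infimum of $J(t,x,\cdot)$ over $L^\infty(t,T;U)$.*

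*(ii) A control is optimal if and only if it is extremal with respect to a dual arc for which (11) holds on $[t,T]$, with integrable integrand. In particular, every optimal control is extremal, and every regular extremal control is optimal.*

*(iii) $W(t,\cdot)$ is convex. For every $\theta\in[0,1)$ and $R,\delta>0$ there is $C$ such that*

$$|W(t,z)-W(t,z')|\le C|z-z'|_{-\theta},\qquad z,z'\in\Sigma_R,\quad t\le T-\delta. \tag{18}$$

*Consequently, $\partial_xW$ maps $[0,T-\delta]\times\Sigma_R$ into a bounded subset of $D_\theta$. For $\theta=0$ the constant does not depend on $\delta$.*

**Proof.** Part (i) is contained in Proposition 5.2. That proposition also gives, at each $z\in\Sigma_R$, a subgradient of $W(t,\cdot)$ bounded in $D_\theta$; for $\theta=0$ use (14). This proves convexity and (18). Applied in $\Sigma_{R+1}$, estimate (18) bounds all subgradients at points of $\Sigma_R$. It remains to prove (ii).

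*Sufficiency.* If $u$ is extremal, then

$$L(y,u)+g^*(q)+\mathcal H(v)=\langle q,y\rangle+\langle v,u\rangle\quad\text{a.e.},$$

and $\phi_0(y(T))+\phi_0^*(\eta)=\langle\eta,y(T)\rangle$. Each term on the left of the displayed equation has an integrable minorant, so each is integrable. Thus $p$ is admissible, and (11) says that $J(t,x,u)=\ell(t,x)$. By (12), $\ell(t,x)\le J(t,x,u')$ for every bounded control $u'$. By (i), $u$ is optimal.

*Necessity.* Let $u$ be optimal and take the arc of Proposition 5.2. The right-hand side of (17) vanishes, so $u$ is extremal. The preceding computation, read backwards, turns $J(t,x,u)=\ell(t,x)$ into (11). □

## 6. Regularity and optimal feedback

By Theorem 5.4(i), the dynamic programming principle holds with bounded controls:

$$W(s_0,z)=\inf_{u\in L^\infty(s_0,s;U)}\Big\{\int_{s_0}^sL(y,u)\,d\sigma+W(s,y(s))\Big\},\qquad y=y_{s_0,z}(\cdot\,;u). \tag{19}$$

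**Lemma 6.1.** *Let $s<T$, $z\in H$, $\xi\in\partial_xW(s,z)$ and $q_0\in\partial g(z)$. Let $\pi$ be the dual arc on $[0,s]$ with final value $\xi$ and constant source $q_0$, and put $\nu=-B^*\pi$. For $s_0<s$ and $z'\in H$,*

$$W(s_0,z')-W(s,z)\ge\langle\pi(s_0),z'\rangle-\langle\xi,z\rangle-\int_{s_0}^s[g^*(q_0)+\mathcal H(\nu)]\,d\sigma. \tag{20}$$

*Moreover, $\nu(\sigma)\to-B^*\xi$ as $\sigma\uparrow s$. The quantities $q_0$, $g^*(q_0)$ and $\nu$ are bounded uniformly for $s\le T-\delta$ and $z\in\Sigma_R$.*

**Proof.** In (19), written at $z'$, use $W(s,y(s))\ge W(s,z)+\langle\xi,y(s)-z\rangle$. Then apply (11) and Fenchel's inequality. The remaining statements follow from (7) and Theorem 5.4(iii). □

A *generalized optimal control* is a weak $L^2$ limit of a minimizing sequence. Such controls exist by (H3), and every optimal control is one of them. A *closed-loop solution* is a control whose trajectory belongs to $C([t,T);H)$ and satisfies (4) almost everywhere.

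**Theorem 6.2.** *Assume (H0)–(H4), and let $t<T$ and $x\in H$.*

*(i) Every generalized optimal control is locally bounded on $[t,T)$, and its trajectory belongs to $C([t,T);H)$.*

*(ii) The closed-loop solutions are exactly the generalized optimal controls. If $h$ is strictly convex, there is exactly one.*

*(iii) If (H5) holds, or if $\phi_0(z)\to\infty$ as $|z|\to\infty$, these are exactly the optimal controls. Under (H5) they are regular, and*

$$|u(s)|\le C(T-s)^{\beta-\gamma},\qquad |y(s)|\le C,$$

*uniformly in $t$ and for $x$ in bounded sets.*

**Proof.** Let $p$ be the arc of Proposition 5.2. Let $u^j\rightharpoonup u$ be a minimizing sequence, with trajectories $y^j$.

(i) The integral on the left of (17) is a convex function of the control, and it is l.s.c. on $L^2$ by Fatou's lemma. It tends to zero along $u^j$, so it vanishes at $u$. Hence

$$q\in\partial g(y),\qquad u\in\partial\mathcal H(v)\qquad\text{a.e.} \tag{21}$$

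By Proposition 4.4(ii), $q$ is locally bounded on $[t,T)$. By (7) and (10), $v$ is therefore continuous on $[t,T)$. Now (8) and (9) give (i).

(ii) *Claim 1: a generalized optimal control is a closed-loop solution.*

By (12) and Theorem 5.4(i), $W(s,\cdot)\ge\ell(s,\cdot)$ for all $s$. For almost every $s<T$, all the $y^j(s)$ lie in $H$. They converge weakly to $y(s)$ in $H_{-\gamma}$, and $W(s,\cdot)$ has a subgradient in $D_\gamma$ at $y(s)$. Thus $W(s,y(s))\le\liminf_jW(s,y^j(s))$, and

$$\int_t^sL(y,u)\,d\sigma+W(s,y(s))\le\lim_jJ(t,x,u^j)=\ell(t,x)=\int_t^sL(y,u)\,d\sigma+\ell(s,y(s)).$$

The last equality follows from (12), (21) and (i). So $\ell(s,\cdot)$ touches $W(s,\cdot)$ at $y(s)$, that is, $p(s)\in\partial_xW(s,y(s))$. Together with (21), this gives (4).

*Claim 2: a closed-loop solution is a generalized optimal control.*

Let $u$ now be a closed-loop solution. By Theorem 5.4(iii) and (8), $u$ and $h(u)$ are locally bounded on $[t,T)$. Put

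$$\Psi(s)=W(s,y(s))+\int_t^sL(y,u)\,d\sigma.$$

Apply Lemma 6.1 with $z=y(s)$ and $z'=y(s_0)$, and use (11) and (19). For any $\xi\in\partial_xW(s,y(s))$ we get

$$0\le\Psi(s)-\Psi(s_0)\le\int_{s_0}^s[F_g(y,q_0)+F_h(u,\nu)]\,d\sigma.$$

The integrand is uniformly bounded for $s\le T-\delta$, so $\Psi$ is locally Lipschitz.

Let $s$ be a Lebesgue point of $u$ and of $h(u)$ at which (4) holds, and choose $\xi$ with $u(s)\in\partial\mathcal H(-B^*\xi)$. As $s_0\uparrow s$, the mean value of the integrand tends to

$$F_g(y(s),q_0)+F_h(u(s),-B^*\xi)=0.$$

Hence $\Psi'=0$ almost everywhere, and $\Psi\equiv W(t,x)$.

Now follow $u$ up to a time $s_j\uparrow T$, and continue with a $1/j$-optimal control. This gives a minimizing sequence. It is bounded in $L^2$, so it converges weakly to $u$. Claim 2 is proved.

If $h$ is strictly convex, $\partial\mathcal H$ is single-valued, and (21) determines $u$.

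(iii) Under (H5), Proposition 4.4(iii) and (7) give

$$|p(s)|_\gamma\le C(T-s)^{\beta-\gamma}. \tag{22}$$

The stated bounds and the regularity follow from (8) and (9), because $\gamma-\beta<1-\gamma$. Since $\gamma-\beta<1/2$, we also have $y^j(T)\rightharpoonup y(T)$ in $H_{-\beta}$.

If instead $\phi_0$ is coercive, $(y^j(T))$ is bounded in $H$. Then $y(T)\in H$ and $y^j(T)\rightharpoonup y(T)$ in $H$. In both cases weak lower semicontinuity gives $J(t,x,u)\le W(t,x)$. □

## 7. The HJB equation

**Theorem 7.1.** *Assume (H0)–(H3) and let $x\in D(A)$. Then $W(\cdot,x)$ is locally Lipschitz on $[0,T)$. At every $t\in(0,T)$ where it is differentiable,*

$$W_t(t,x)+G(x,\xi)=0\qquad\text{for all }\xi\in\partial_xW(t,x).$$

**Proof.** Let $\xi\in\partial_xW(t,x)$. Inequality (20) with $z=z'=x$ gives

$$W(t-\tau,x)-W(t,x)\ge\tau G(x,\xi)+o(\tau).$$

It also shows that the left-hand side is at least $-C\tau$, locally uniformly in $t<T$.

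For $u\in D(h)$, put $d_\tau=\int_0^\tau e^{\sigma A}(Ax+Bu)\,d\sigma=y_{t,x}(t+\tau;u)-x$. Then $d_\tau\to0$ in $H$, and $d_\tau/\tau\to Ax+Bu$ in $H_{-\gamma}$. With $u=u_0$, (18) and (19) give $W(t,x)-W(t+\tau,x)\le C\tau$. This proves the Lipschitz property.

The trajectory from $x-d_\tau$ with constant control $u$ arrives after time $\tau$ at $x+(1-e^{\tau A})d_\tau$, which is $x+o(\tau)$ in $H_{-\gamma}$. By (18) and (19),

$$W(t,x)-\langle\xi,d_\tau\rangle\le W(t,x-d_\tau)\le\tau L(x,u)+W(t+\tau,x)+o(\tau).$$

Dividing by $\tau$, letting $\tau\to0$ and optimizing over $u$ gives $W_t\ge-G(x,\xi)$. The first inequality of the proof gives $W_t\le-G(x,\xi)$. □

**Remark 7.2.** By integration, this yields the integral HJB equation of [12] on compact subintervals of $[0,T)$. Neither form characterizes $W$. Take $H=U=\mathbb R$, $A=0$, $B=1$, $g=0$, $h(u)=u^2/2$ and $\phi_0(x)=x^+$. The convex function $(x-(T-t)/2)^+$ satisfies both forms and the final condition, whereas $W(t,x)>0$ for all $x>0$.

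We therefore impose the equation at every point. For a constant control $u\in D(h)$, set

$$D_uV(t,x)=\liminf_{\tau\downarrow0}\frac{V(t+\tau,y_{t,x}(t+\tau;u))-V(t,x)}{\tau}.$$

A *Dini solution* is a function $V$ such that

$$\inf_{u\in D(h)}\{D_uV(t,x)+h(u)\}+g(x)=0\quad\text{on }[0,T)\times H,\qquad V(T,\cdot)=\phi_0. \tag{23}$$

For smooth $V$ and $x\in D(A)$ this is (3).

Let $\mathcal C$ be the class of continuous functions $V:[0,T]\times H\to\mathbb R$, convex in $x$, for which there is $\rho\in[0,1-\gamma)$ such that, for every $R$,

$$|V(t,z)-V(t,z')|\le C_R(T-t)^{-\rho}|z-z'|_{-\gamma},\qquad t<T,\quad z,z'\in\Sigma_R. \tag{24}$$

**Theorem 7.3.** *Assume (H0)–(H5) and $\mathcal H\in C^1(U)$. Then $W$ is the unique Dini solution in $\mathcal C$.*

Both (H4) and the condition on $\mathcal H$ hold if $h$ is strongly convex.

**Proof.** Fix $t<T$ and $x\in H$. Let $(u^*,y^*)$ be an optimal pair, and let $p,\ell$ be as in Proposition 5.2. The functions $u^*=\mathcal H'(v)$ and $h(u^*)=\langle v,u^*\rangle-\mathcal H(v)$ are continuous on $[t,T)$, and $y^*\in C([t,T];H)$. By extremality and (12),

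$$W(s,y^*(s))=\ell(s,y^*(s))=W(t,x)-\int_t^sL(y^*,u^*)\,d\sigma,\qquad t\le s\le T. \tag{25}$$

The continuity of $u^*$ also gives, for $s<T$,

$$|y^*(s+\tau)-y_{s,y^*(s)}(s+\tau;u^*(s))|_{-\gamma}=o(\tau). \tag{26}$$

*Claim 1: $W$ is a Dini solution in $\mathcal C$.*

Estimate (22) at the initial time gives (24) with $\rho=\gamma-\beta$. By (25), (8), (22) and (18) with $\theta=0$,

$$|W(t,x)-W(s,x)|\le C\big[(s-t)^{1-2\rho}+(s-t)^{1-\gamma-\rho}+|e^{(s-t)A}x-x|\big],$$

with $C$ independent of $t<s\le T$. Together with (18) for $\theta=0$, this shows that $W$ is continuous.

By (19), $D_uW(t,x)+L(x,u)\ge0$ for all $u\in D(h)$. By (24)–(26), equality holds for $u=u^*(t)$. Claim 1 is proved.

Let now $V\in\mathcal C$ be any Dini solution, with its own exponent $\rho$.

*Claim 2: $V\le W$.*

The function $s\mapsto V(s,y^*(s))+\int_t^sL(y^*,u^*)\,d\sigma$ is continuous on $[t,T]$. By (23), (24) and (26), its lower right Dini derivative is nonnegative on $[t,T)$. It is therefore nondecreasing, which gives $V(t,x)\le W(t,x)$. The point $(t,x)$ was arbitrary.

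*Claim 3: for each $R$ there is $\delta>0$ with the following property. If $z\in\Sigma_R$, $s_0<s_1\le\min\{s_0+\delta,T\}$ and $0<\varepsilon<1$, there is a regular control whose trajectory from $(s_0,z)$ satisfies, for $s=s_1$,*

$$V(s,y(s))+\int_{s_0}^sL(y,u)\,d\sigma\le V(s_0,z)+\varepsilon(s-s_0). \tag{27}$$

Put $R'=1+R\sup_{0\le s\le T}\|e^{sA}\|$. At each point of $[0,T)\times\Sigma_{R'}$, equation (23) provides $u$ with $D_uV+L(\cdot,u)<\varepsilon$. By (24),

$$D_uV\ge D_{u_0}V-C(T-s)^{-\rho}|u-u_0|.$$

Since $D_{u_0}V+L(\cdot,u_0)\ge0$, it follows that $h(u)\le1+h(u_0)+C(T-s)^{-\rho}|u-u_0|$. By (H3),

$$|u|\le C_1(T-s)^{-\rho}, \tag{28}$$

with $C_1$ independent of $\varepsilon$.

A measurable function satisfying (28) lies in $L^r$ for some $r>1/(1-\gamma)$. On an interval of length at most $\delta$, it contributes at most $CC_1\delta^{1-\gamma-\rho}$ to the state. Choose $\delta$ so that this is at most $1$. The corresponding trajectories from $\Sigma_R$ are then continuous and stay in $\Sigma_{R'}$.

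Consider the pairs $(s,u)$, with $s\in[s_0,s_1]$ and $u$ defined on $[s_0,s]$, such that (27) holds at $s$ and (28) holds almost everywhere. Order them by extension. Chains have upper bounds, by continuity and monotone convergence, so there is a maximal pair. If its endpoint $s$ were less than $s_1$, the constant control chosen above at $(s,y(s))$ would extend it. Thus $s=s_1$. The control is in $L^2$ by (27) and (H3), and Claim 3 is proved.

*Conclusion.* Take $R>\sup_s|y^*(s)|$, which is possible by Theorem 6.2(iii), and let $\delta$ be given by Claim 3. Suppose that $V(s_1,\cdot)\ge\ell(s_1,\cdot)$ on $H$; this is true for $s_1=T$. Let $\max\{t,s_1-\delta\}\le s_0<s_1$.

By (27) and (12), letting $\varepsilon\to0$, the convex function $V(s_0,\cdot)-\ell(s_0,\cdot)$ is nonnegative on $\Sigma_R$. By Claim 2 and (25), it vanishes at the interior point $y^*(s_0)$. A local minimum of a convex function is global, so it is nonnegative on all of $H$. After finitely many steps we reach $V(t,x)\ge\ell(t,x)=W(t,x)$. □

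**Remark 7.4.** We do not know whether (H4) can be omitted in Theorem 6.2. We also make no uniqueness claim for final costs that do not satisfy (H5).

## 8. Time-dependent costs

The next result shows that Theorems 5.4(i) and 6.2(i) fail for time-dependent costs, for every $\gamma>1/2$.

**Proposition 8.1.** *Let $1/2<\gamma<1$, $[t,T]=[0,2]$, $h(u)=|u|^2$ and $\phi_0=0$. There exist a system satisfying (H0) and (H1), a point $x$, and a continuous function $g:[0,2]\times H\to[0,\infty)$, convex in the state and bounded on bounded sets, with the following properties. The infimum of $J$ is at most $1/2$, and every control with $J\le1$ has $y(1)\notin H$. In particular, $J>1$ for all bounded controls.*

**Proof.** Let $H=U=\ell^2$, with coordinates indexed by $j\ge0$, and consider

$$y_j'=-\lambda_jy_j+\lambda_j^\gamma u_j,\qquad x=(4,0,0,\dots),$$

where $\lambda_0=0$ and $\lambda_j\ge1$ for $j\ge1$. Then (H0) and (H1) hold. Write $z_j=4^{-j}y_j$, so that $z_0\equiv4$.

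For $j\ge1$, a suitable multiple $\bar u_j$ of the characteristic function of $[1-1/\lambda_j,1]$ gives $z_j(1)=4$, and

$$\|\bar u_j\|_{L^2}^2\le C16^j\lambda_j^{1-2\gamma}.$$

Put $\bar u_0=0$. Since $\gamma>1/2$, we can choose the $\lambda_j$ so that $\|\bar u\|_{L^2}^2\le1/2$.

For each fixed $j$, the functions $z_j$ generated by controls with $\|u\|_{L^2}\le1$ are equicontinuous. So for $j\ge1$ there is $\varepsilon_j\in(0,1)$ such that, for all these controls, both $z_{j-1}$ and $z_j$ differ by at most $2^{-j-1}$ from their values at $s=1$ throughout $[1,1+\varepsilon_j]$. Let $\chi_j\ge0$ be smooth, supported in this interval, with integral $1$. Define

$$g(s,y)=\sum_{j\ge1}2^j\chi_j(s)\big(4^{1-j}y_{j-1}-4^{-j}y_j-2^{-j}\big)^+.$$

On $\Sigma_R$ the terms with $2^j\ge5R$ vanish. Hence $g$ is continuous, convex in $y$ and bounded on bounded sets.

All the terms vanish along the trajectory of $\bar u$, and that trajectory lies in $H$ at time $2$. So $J(\bar u)\le1/2$.

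If $J(u)\le1$, then $\|u\|_{L^2}\le1$, and the $j$th term gives

$$1\ge2^j\big(z_{j-1}(1)-z_j(1)-2\cdot2^{-j}\big).$$

Thus $z_j(1)\ge z_{j-1}(1)-3\cdot2^{-j}$, and by summation $z_j(1)\ge1$ for all $j$. Therefore $y_j(1)\ge4^j$, and $y(1)\notin\ell^2$. □
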